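# Winding-Path Coordination: Failure-Tolerant Perpetual Flight with the Fewest Overhead Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three or more aerial carriers can hold a cable-suspended rigid load still without ever stopping. This work constructs non-stop trajectories that keep the load exactly still even when any $k$ cables are lost, with no replanning. The model has massless inextensible cables and exact trajectory tracking.

The construction applies whenever a Hamiltonian path through the attachment points winds more than $k+1$ times around the vertical through the center of mass. This can be arranged with $n=2k+4$ carriers. If in addition $n\ge 2k+6$, no synchronization is needed, and each carrier may fly a small circle at any constant speed. For non-collinear attachment points and carriers flying higher than those points, both counts are optimal, the first for $k\ge1$. For a given load with nearly vertical cables, general position and half-plane depth $d\ge2$, the largest possible $k$ is $d-2$ or $d-1$. If cables may also pull downward, $2k+12$ unsynchronized carriers suffice for almost every placement of the attachment points.

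## I. Introduction

Fixed-wing aircraft are attractive carriers for suspended loads because of their endurance, but they must keep moving while the load is at rest. Lifting a point mass in this way was studied in [1]. For a rigid load, Gabellieri and Franchi showed that two non-stop carriers are too few and that three can succeed [2]. Gabellieri, Shen, Paolucci and Franchi proved existence for every $n\ge3$ under non-degeneracy conditions, using internal forces along a Hamiltonian cycle [3, Prop. 1].

Later work enlarged the set of solutions. Van Goor, Gabellieri and Franchi described the whole manifold of admissible forces and obtained non-stop flights from generic ellipses in it [4]. Variable-length cables are treated in [5], and feedback control of a moving load in [6].

These existence results concern an intact and synchronized team. In [3], a detached cable displaces the load in simulation, and delaying one carrier sets the load in motion in the laboratory. Sensitivity to delays is also reported in [5]. Feedback can limit the transient that follows a cable loss, as shown for multirotors in [7]. Static fault tolerance of cable robots with fixed anchors goes back to [8], and six suitably arranged cables can lock the pose of a suspended platform [9]. To our knowledge, it has remained open whether one non-stop flight can preserve equilibrium exactly for every pattern of $k$ failures, and how many carriers this takes.

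This work strengthens the conclusion of [3, Prop. 1]. We construct a single flight whose restriction to **every** subteam of at least $n-k$ carriers solves the problem posed in [3]. The results are as follows.

1. **Existence (Theorem 1).** Such a flight exists, with cables arbitrarily close to vertical, if a Hamiltonian path through the attachment points winds more than $k+1$ times around the gravity axis. This is possible for every $n\ge2k+4$. If also $n\ge2k+6$, the speeds and phases of the carriers can be chosen independently.
2. **Almost every load (Theorem 2).** If cables may point in any direction, as in [3] and [4], then $2k+12$ unsynchronized carriers suffice for almost every placement of the attachment points.
3. **Optimality (Theorem 3).** For non-collinear attachment points and carriers flying higher than those points, neither $2k+4$ (for $k\ge1$) nor $2k+6$ (for $k\ge0$) can be lowered.
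4. **A given load (Theorem 4).** For nearly vertical cables and attachment points in general position with half-plane depth $d\ge2$, the largest possible $k$ is $d-2$ or $d-1$. We give a sufficient condition for each value.

For comparison, using $k+1$ separate three-carrier teams as backups would take $3k+3$ carriers.

The combinatorial background is classical. The count in Lemma 1(iii), and the alternating moment curve with squared-polynomial weights behind Lemma 3, come from Gale's work on neighborly polytopes [10], [11]; see also [12]. In that theory the vectors can be chosen freely. Here each vector must be the wrench of a line through a prescribed point, and all the lines must keep moving. Our contribution is to meet these two requirements and to determine their cost.

Sec. II states the problems and Sec. III solves them. Sec. IV proves optimality. Sec. V gives an algorithm, remarks and explicit cases, and Sec. VI lists what remains open.

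## II. Problem Statement

### A. Kinematics

We use the model of [3]. The load has mass $m_L$ and a fixed pose. The world frame has its origin at the center of mass, and $e_3$ points upward. The line $\mathbb Re_3$ is the *gravity axis*.

Cable $i$ is massless, has constant length $L_i>0$, and is attached to the load at $b_i=(\beta_i,h_i)$. Here $\beta_i\in\mathbb R^2$ is the horizontal position and $h_i$ is the height. If the cable has direction $q_i\in S^2$, its carrier has position and velocity
$$p_{Ri}=b_i+L_iq_i,\qquad \dot p_{Ri}=L_i\dot q_i .$$

A *flight* is a $C^1$ map $q:[0,\infty)\to(S^2)^n$. It is *non-stop* if $\|\dot p_{Ri}(t)\|\ge\underline v>0$ for all $i$ and $t$. It is *overhead* if $e_3\cdot q_i(t)>0$ for all $i$ and $t$. The *tilt* of cable $i$ is the angle between $q_i$ and $e_3$.

### B. Statics

Fix an integer $0\le k<n$. A *survivor set* is a set $S\subseteq\{1,\dots,n\}$ with $|S|\ge n-k$. The cables in $S$ hold the load with tensions $T_i$ if
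$$\sum_{i\in S}T_i\begin{bmatrix}q_i\\ b_i\times q_i\end{bmatrix}=w_0:=\begin{bmatrix}m_Lg\,e_3\\0\end{bmatrix}.\tag{1}$$
A configuration $(q_1,\dots,q_n)$ is *$k$-tolerant* if (1) has a strictly positive solution for every survivor set.

**Problem 1 (Failure-tolerant non-stop flight).** Find a non-stop flight such that, for every survivor set $S$, equation (1) holds at all times with $C^1$ tensions $T_i^S(t)$ lying between two positive constants.

For $k=0$ this is the problem of [3]. For $k\ge1$ the tensions depend on $S$, but the trajectories do not. When cables break, rest remains a solution of the load's equations of motion, with the tensions switching to those of the new survivor set.

**Problem 2 (Unsynchronized version).** Find a flight such that $t\mapsto(q_1(t+t_1),\dots,q_n(t+t_n))$ solves Problem 1 for all offsets $t_1,\dots,t_n\ge0$.

## III. Proposed Methodology

We first construct a $k$-tolerant configuration. We then move all the cables in a way that does not increase the rank of their wrenches, which is enough to preserve tolerance.

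### A. Preliminaries on balanced matrices

For $y\in\mathbb R^3$, define the *reduced wrench*
$$v_i(y)=(e_1\cdot y,\ e_2\cdot y,\ b_i\times y)\in\mathbb R^5 .$$
It omits the vertical force, and its fifth entry is the moment about the gravity axis. Given nonzero vectors $y_1,\dots,y_n$, let $V(y)$ be the $5\times n$ matrix with columns $v_i(y_i)$.

For any matrix $V$ with $n$ columns, let $V_S$ consist of the columns indexed by $S$. Call $V$ *$k$-balanced* if $V_S$ has a strictly positive null vector for every survivor set $S$.

Put $q_i=y_i/\|y_i\|$. If $q$ is $k$-tolerant, then $V(y)$ is $k$-balanced. The converse holds when all $e_3\cdot y_i>0$, because a positive null vector $\lambda$ of $V_S(y)$ gives the tensions
$$T_i^S=\frac{m_Lg\,\lambda_i\|y_i\|}{\sum_{l\in S}\lambda_l\,e_3\cdot y_l}.\tag{2}$$

**Lemma 1.** *Let $V$ be $k$-balanced of rank $r\ge1$.*

*(i) Every survivor submatrix $V_S$ has rank $r$.*

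*(ii) Let $V(z)$ be analytic in a parameter $z$, with $V(0)=V$ and $\operatorname{rank}V(z)\le r$. Then, near $z=0$, each $V_S(z)$ has a strictly positive null vector that is analytic in $z$.*

*(iii) A linear functional that does not vanish on all columns is positive on at least $k+1$ of them. Consequently $n\ge2k+r+1$.*

*Proof.* (i) If $l\notin S$, a positive null vector of $V_{S\cup\{l\}}$ expresses column $l$ through the columns of $V_S$.

(ii) Choose $r$ rows of $V_S(z)$ that are independent at $z=0$, and call the resulting matrix $R(z)$. For small $z$ these rows span the row space of $V_S(z)$. Hence $I-R^\top(RR^\top)^{-1}R$ is an analytic projector onto $\ker V_S(z)$. Apply it to a positive null vector of $V_S(0)$. The result is positive for small $z$.

(iii) Suppose that $\eta$ is positive on at most $k$ columns, and delete those columns. A positive null vector of the remaining matrix forces $\eta$ to vanish on all remaining columns. A positive null vector of $V$ then shows that no column was deleted. This proves the first claim.

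For the second, choose $\eta$ vanishing on $r-1$ independent columns but not on all columns. Apply the first claim to $\eta$ and to $-\eta$. ∎

### B. Choice of the Hamiltonian path

**Assumption 1.** No attachment point lies on the gravity axis. The carriers can be numbered, and azimuths $\psi_i\in\mathbb R$ of the $\beta_i$ can be chosen, so that
$$|\psi_{i+1}-\psi_i|<\pi\quad(1\le i<n),\qquad \psi_n-\psi_1>2\pi(k+1).$$

Thus the polygonal path $\beta_1\to\dots\to\beta_n$ winds more than $k+1$ times around the origin. The condition is open. It places no restriction on the heights of the attachment points or on their positive distances from the axis.

For any $n\ge2k+4$, the assumption is satisfied by $\psi_i=i\sigma$ with $2\pi(k+1)/(n-1)<\sigma<\pi$. Lemma 7 gives a counting test for a prescribed load.

The path lets us describe the attachment points by polynomials of low degree. Set
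$$m:=n-2k-3 .$$

**Lemma 2.** *Under Assumption 1, $m\ge1$. Define real polynomials $X_1,X_2$ by $X_1(\tau)+\mathrm jX_2(\tau)=(1-\mathrm j\tau)^m$, where $\mathrm j^2=-1$. After a rotation of the frame about $e_3$, there are numbers $\tau_1<\dots<\tau_n$ and $\rho_i>0$ such that*
$$\beta_i=(-1)^i\rho_i\,\big(X_1(\tau_i),X_2(\tau_i)\big).\tag{3}$$
*The real span of $X_1,X_2,\tau X_1,\tau X_2$ has dimension $3$ if $m=1$, and dimension $4$ if $m\ge2$.*

*Proof.* The numbers $\alpha_i=i\pi-\psi_i$ increase strictly, and
$$0<\alpha_n-\alpha_1<(n-1)\pi-2\pi(k+1)=m\pi .$$
Hence $m\ge1$. Rotate the frame so that $\alpha_1+\alpha_n=0$. Then $\theta_i=\alpha_i/m$ lies in $(-\pi/2,\pi/2)$. Put
$$\tau_i=\tan\theta_i,\qquad \rho_i=\|\beta_i\|\cos^m\theta_i .$$
Equation (3) follows from
$$e^{\mathrm j\psi_i}=(-1)^ie^{-\mathrm jm\theta_i}=(-1)^i\cos^m\theta_i\,(1-\mathrm j\tau_i)^m .$$

For $m=1$ the four polynomials are $1,-\tau,\tau,-\tau^2$. In general, a real linear relation among them can be written as
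$$(c_0+c_1\tau)(1-\mathrm j\tau)^m+(\bar c_0+\bar c_1\tau)(1+\mathrm j\tau)^m=0,\qquad c_0,c_1\in\mathbb C .$$
Then $(1+\mathrm j\tau)^m$ divides $c_0+c_1\tau$. For $m\ge2$ this forces $c_0=c_1=0$. ∎

### C. Choice of the nominal cable directions

**Lemma 3.** *Let $P_1,\dots,P_5$ be real polynomials of degree at most $m+1$. The matrix whose $i$-th column is*
$$(-1)^i\rho_i\,\big(P_1(\tau_i),\dots,P_5(\tau_i)\big)$$
*is $k$-balanced, and its rank is $\dim\operatorname{span}\{P_1,\dots,P_5\}$. For a survivor set $S$, a positive null vector is*
$$\lambda_i^S=\frac{\prod_{l\notin S}(\tau_i-\tau_l)^2}{\rho_i\prod_{1\le l\le n,\ l\ne i}|\tau_i-\tau_l|},\qquad i\in S.\tag{4}$$

*Proof.* Fix a row $a$. The polynomial $P(\tau)=P_a(\tau)\prod_{l\notin S}(\tau-\tau_l)^2$ has degree at most $m+1+2k=n-2$. The coefficient of $\tau^{n-1}$ in its Lagrange interpolation formula therefore vanishes:
$$\sum_{i=1}^n\frac{P(\tau_i)}{\prod_{l\neq i}(\tau_i-\tau_l)}=0 .$$
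The terms with $i\notin S$ are zero, and the $i$-th denominator has sign $(-1)^{n-i}$. Hence
$$\sum_{i\in S}\lambda_i^S(-1)^i\rho_iP_a(\tau_i)=0 .$$
The rank statement holds because evaluation at $n\ge m+2$ distinct nodes is injective on polynomials of degree at most $m+1$. ∎

Choose $\varepsilon>0$ such that $1+\varepsilon\tau_ih_i>0$ for all $i$, and define the nominal directions
$$\bar y_i=e_3+\varepsilon\tau_i\,b_i .\tag{5}$$
Since $b_i\times\bar y_i=b_i\times e_3$, equation (3) gives
$$v_i(\bar y_i)=(-1)^i\rho_i\,\big(\varepsilon\tau X_1,\ \varepsilon\tau X_2,\ X_2,\ -X_1,\ 0\big)\big|_{\tau=\tau_i}.\tag{6}$$
The heights have dropped out. Lemmas 2 and 3 now give the following.

**Result 1.** *The directions (5) point upward and form a $k$-tolerant configuration. The rank of $V(\bar y)$ is $3$ if $m=1$ and $4$ if $m\ge2$. All tilts tend to zero with $\varepsilon$.*

### D. Choice of the periodic motion

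**Lemma 4.** *There are injective affine maps $y_i:\mathbb R^2\to\mathbb R^3$ with $y_i(0)=\bar y_i$, whose image planes miss the origin, such that*
$$\operatorname{rank}V(y(z))\le\operatorname{rank}V(\bar y)\qquad\text{for all }z\in\mathbb R^2 .$$

*Proof.* Choose a horizontal unit vector $\omega$ parallel to none of the $\beta_i$. Define
$$a_{i0}=\omega\times b_i,\qquad a_{i1}=e_3\times b_i,\qquad
a_{i2}=\begin{cases}e_1+\varepsilon\,e_1\times b_i,&m=1,\\ \bar y_i\times a_{i1},&m\ge2.\end{cases}$$
Then
$$\kappa_i:=a_{i0}\cdot\bar y_i=\omega_1\beta_{i2}-\omega_2\beta_{i1}\neq0 .$$

We claim that $a_{i1},a_{i2}$ form a basis of $\bar y_i^\perp$. The vector $a_{i1}$ is nonzero and orthogonal to $\bar y_i$, which settles the case $m\ge2$. For $m=1$, equation (3) gives $\beta_{i1}\ne0$ and $\beta_{i2}=-\tau_i\beta_{i1}$. Therefore
$$a_{i2}\cdot\bar y_i=\varepsilon(\tau_i\beta_{i1}+\beta_{i2})=0,\qquad
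e_3\cdot(a_{i1}\times a_{i2})=-\beta_{i1}(1+\varepsilon\tau_ih_i)\ne0 .$$
This proves the claim.

It follows that $a_{i0},a_{i1},a_{i2}$ form a basis of $\mathbb R^3$. Define $y_i(z)$ by
$$a_{i0}\cdot y_i=\kappa_i,\qquad a_{i1}\cdot y_i=\kappa_iz_1,\qquad a_{i2}\cdot y_i=\kappa_iz_2 .\tag{7}$$
This map is affine and injective, with $y_i(0)=\bar y_i$. The first equation keeps its image away from the origin.

The first two equations in (7) imply, for every $i$,
$$(e_3-z_1\omega)\cdot(b_i\times y_i)=0 .$$
This is a nontrivial linear relation among the rows of $V(y(z))$, so the rank is at most $4$. If $m=1$, the first and third equations also imply
$$e_1\cdot y_i+(\varepsilon e_1-z_2\omega)\cdot(b_i\times y_i)=0 .$$
This relation involves the first row and the previous one does not, so the two are independent. The rank is then at most $3$. ∎

### E. Removing synchronization

When $m\ge3$, Lemma 3 leaves room for a fifth independent polynomial. We use it for the moment about the gravity axis.

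**Lemma 5.** *If $m\ge3$, there are directions $\hat y$ arbitrarily close to $\bar y$ for which $V(\hat y)$ is $k$-balanced of rank $5$.*

*Proof.* The polynomials of degree at most $m+1$ form a space of dimension $m+2\ge5$. Choose one of them, $P$, outside the span of $X_1,X_2,\tau X_1,\tau X_2$. Set
$$\hat y_i=\bar y_i+\delta\,(-1)^i\rho_iP(\tau_i)\,\frac{e_3\times b_i}{\|\beta_i\|^2}.\tag{8}$$
The fifth entry of $v_i(\hat y_i)$ is $\delta(-1)^i\rho_iP(\tau_i)$.

Divide the fifth row of $V(\hat y)$ by $\delta$. For $\delta\neq0$ this changes neither ranks nor null spaces. The resulting matrix is affine in $\delta$, and at $\delta=0$ its columns are those of (6) with the last polynomial replaced by $P$. By Lemma 3 that matrix is $k$-balanced of rank $5$. By Lemma 1(ii) and continuity, both properties persist for small $\delta\ne0$. ∎

The pieces now combine into the main result.

**Theorem 1.** *Let Assumption 1 hold for some $k\ge0$, and let $0<\gamma<\pi/2$. The cable lengths are arbitrary.*

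*(a) Problem 1 has an analytic periodic solution with all tilts below $\gamma$.*

*(b) If $n\ge2k+6$, there are closed spherical caps $U_1,\dots,U_n$ of positive radius, with tilts below $\gamma$, such that every non-stop flight with $q_i(t)\in U_i$ solves Problem 2. In particular, each carrier may follow the boundary circle of its cap at its own, arbitrary, positive constant speed.*

*Proof.* Fix $\varepsilon$ so small that the tilts of (5) are below $\gamma$.

(a) By Result 1, Lemma 4 and Lemma 1(ii), each $V_S(y(z))$ has an analytic positive null vector near $z=0$. There are finitely many survivor sets. Hence there is $A>0$ such that, on the disk $\|z\|\le A$, all tilts are below $\gamma$ and all tensions (2) are analytic and positive. For any $\xi>0$, take
$$z(t)=A(\cos\xi t,\sin\xi t),\qquad q_i(t)=\frac{y_i(z(t))}{\|y_i(z(t))\|}.\tag{9}$$
By periodicity, the tensions lie between positive constants.

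For the speed we use the argument of [3, Lemma 1]. The vector $y_i$ moves with nonzero velocity in an affine plane that misses the origin. Thus $\dot y_i$ is never parallel to $y_i$, and $\dot q_i\ne0$. Periodicity gives a uniform lower bound on the speed, proportional to $\xi$.

(b) Here $m\ge3$. Take $\hat y$ from Lemma 5 with tilts below $\gamma$. Apply Lemma 1(ii) with the parameter $z=y-\hat y\in\mathbb R^{3n}$. Its rank hypothesis is automatic, since $V$ has five rows.

By (2), every survivor set has positive tensions that are analytic in $q$ on a full neighborhood of the configuration defined by $\hat y$. Choose a product of closed caps in the intersection of these neighborhoods, small enough to respect the tilt bound. Compactness gives uniform tension bounds. Time offsets keep a flight inside this product, so Problem 2 is solved. ∎

### F. Loads without a winding path

References [3] and [4] allow cables to point in any direction. In that setting, Assumption 1 can be dropped for almost every load.

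**Theorem 2.** *Let $n\ge2k+12$. For all $(b_1,\dots,b_n)$ outside a proper algebraic subset of $\mathbb R^{3n}$, Problem 2 has a solution in which the carriers fly circles at arbitrary positive constant speeds. This solution is not overhead.*

*Proof.* For $l=1,\dots,k+6$, let $u_l=b_{2l}-b_{2l-1}$, and consider the chord wrench $(u_l,\ b_{2l}\times u_l)$. The determinant of any six chord wrenches is a polynomial in the attachment points. It is not identically zero, because the six edges of a tetrahedron have independent wrenches. Exclude the zeros of these finitely many polynomials.

Set $q_{2l}=-q_{2l-1}=u_l/\|u_l\|$, and choose any remaining directions arbitrarily. The two cables of each pair then have opposite wrenches.

A survivor set $S$ contains at least six complete pairs. Select six, and give every other survivor unit tension. Equation (1) determines the tension difference within each selected pair. Adding a large common tension to both cables of each selected pair gives a positive solution $T^0$.

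The $6\times|S|$ matrix $W_S(q)$ of equation (1) has rank $6$ at this configuration. For nearby $q$,
$$T(q)=T^0+W_S(q)^\dagger\big(w_0-W_S(q)T^0\big)$$
is therefore an analytic positive solution, where $\dagger$ denotes the pseudoinverse. Choose caps as in the proof of Theorem 1(b). ∎

The coefficient $2$ cannot be improved for any load. Along a non-stop flight $V$ is not always zero, so Lemma 1(iii) gives $n\ge2k+2$.

## IV. Optimality

### A. Minimum number of carriers

**Lemma 6.** *In an overhead non-stop flight, the vectors $q_i(t)$, $t\ge0$, span $\mathbb R^3$ for each $i$.*

*Proof.* Otherwise $q_i$ stays in an open half of a great circle. Its angle along that arc is a bounded $C^1$ function on $[0,\infty)$ whose derivative is bounded away from zero. This is impossible. ∎

**Theorem 3.**

*(a) Let $k\ge1$, and suppose that some attachment point is off the gravity axis. If Problem 1 has an overhead solution, then $n\ge2k+4$.*

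*(b) Let $k\ge0$, and suppose that the attachment points are not collinear. If Problem 2 has an overhead solution, then $n\ge2k+6$.*

*Both bounds are attained on a nonempty open set of attachment points.*

*Proof.* Attainment follows from Theorem 1 and the example after Assumption 1.

(a) Suppose that $n\le2k+3$. Fix a time, normalize $y_i=q_i/(e_3\cdot q_i)$, and let $r$ be the rank of the $k$-balanced matrix $V(y)$. Lemma 1(iii) gives $r\le2$.

The identity $y_i\cdot(b_i\times y_i)=0$ shows that every column $v$ satisfies
$$\ell(v)=Q(v),\qquad\text{where}\quad \ell(v):=v^{(5)},\quad Q(v):=-v^{(1)}v^{(3)}-v^{(2)}v^{(4)}.\tag{10}$$
We claim that $\ell$ vanishes on every column. This is clear if $r=0$.

*Case $r=1$.* The columns are $s_iu$ for a fixed vector $u$. By Lemma 1(iii), the $s_i$ take both signs. Equation (10) gives $\ell(u)=s_iQ(u)$ whenever $s_i\ne0$, so $\ell(u)=0$.

*Case $r=2$.* In the column plane, every line through the origin has at least $k+1$ columns strictly on each side. It therefore contains at most one column.

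Suppose that $\ell$ is nonzero on this plane. It then takes both signs on the columns, and so does $Q$. Hence $Q$ is indefinite on the plane. In suitable linear coordinates $(x_1,x_2)$, equation (10) becomes
$$x_1x_2=c_1x_1+c_2x_2,\qquad (c_1,c_2)\ne0 .$$

If $c_2=0$, every column with $c_1x_2<0$ lies on the line $x_1=0$. There are at least $k+1\ge2$ such columns, a contradiction. The case $c_1=0$ is symmetric.

If $c_1c_2\ne0$, rescaling the coordinates gives $x_1x_2=x_1+x_2$. No point of this hyperbola lies in two of the open half-planes
$$x_1<0,\qquad x_2<0,\qquad x_1+x_2>0 ,$$
because at such a point $x_1x_2$ and $x_1+x_2$ would have opposite signs. Each half-plane contains at least $k+1$ columns. Thus $n\ge3k+3>2k+3$, again a contradiction.

The claim is proved, so $e_3\cdot(b_i\times q_i(t))=0$ for all $i$ and $t$. For an attachment point off the axis, this confines $q_i$ to a fixed plane through the origin. That contradicts Lemma 6.

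(b) Every configuration $(q_1(t_1),\dots,q_n(t_n))$ is $k$-tolerant. Let $E$ be the span of the vectors $v_l(q_l(0))$.

Set all offsets to zero except $t_i$. A positive null vector for the full team expresses $v_i(q_i(t_i))$ through the other columns, so this vector lies in $E$. By Lemma 6 and linearity, $v_i(\mathbb R^3)\subseteq E$ for every $i$.

Arbitrary forces at non-collinear points generate all wrenches. Hence $E=\mathbb R^5$, and Lemma 1(iii) gives $n\ge2k+6$. ∎

### B. Largest tolerance of a given load

In this subsection all $\beta_i$ are nonzero, and a *half-plane* is open and has the origin on its boundary. The *depth* $d$ is the least number of the $\beta_i$ in a half-plane. It is the open-half-plane version of Tukey depth [13]. *General position* will mean only that no two $\beta_i$ point in opposite directions.

In general position, some line through the origin misses all the points and has exactly $d$ of them on one side. Indeed, the boundary of a minimizing half-plane carries points on at most one of its two rays. A small rotation moves those points to the outside.

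The next proof steps through the angular order by a fixed number of places, an idea also used by Birch [14].

**Lemma 7.**

*(a) If $d\ge2$, Assumption 1 holds with $k=d-2$.*

*(b) Suppose that $d\ge1$, the points are in general position, and the half-planes containing exactly $d$ of them have a common point. Then Assumption 1 holds with $k=d-1$.*

*Proof.* Consider any $N$ nonzero planar vectors of depth $D\ge1$. Sort their azimuths as $\phi_1\le\dots\le\phi_N<\phi_1+2\pi$, and extend the list by $\phi_{s+N}=\phi_s+2\pi$. The half-plane of azimuths $(\phi_s,\phi_s+\pi)$ contains at least $D$ points, so
$$\phi_{s+D}<\phi_s+\pi\qquad\text{for all }s.\tag{11}$$
A line through the origin and one of the points shows that $N\ge2D+1$. The number $c=\gcd(N,D)$ divides $N-2D$, and hence $D+c\le N-D$.

Starting from any index $s_0$, put
$$s_l=s_0+lD-\lfloor lc/N\rfloor,\qquad l=0,\dots,N-1 .$$
These indices are distinct modulo $N$. To see this, write $l=aN/c+b$ with $0\le a<c$ and $0\le b<N/c$. Then $s_l\equiv s_0+bD-a\pmod N$. Reduction modulo $c$ determines $a$, and then $b$ is determined.

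The indices therefore define a Hamiltonian path. Each index step is $D$ or $D-1$, so each azimuth step lies in $[0,\pi)$ by (11). Since $s_{N-1}=s_0+ND-(D+c-1)$, the total change of azimuth is
$$2\pi D-\Delta,\qquad \Delta=\phi_{s_0}-\phi_{s_0-(D+c-1)} .$$

(a) Apply this to the $\beta_i$ with $s_0=D+c$. Then $\Delta<2\pi$, so the total change exceeds $2\pi(d-1)$.

(b) Add the common point $u$ to the $\beta_i$. The enlarged family has depth at least $d+1$. Equivalently, the $(d+1)$-th largest of its inner products with a unit vector is positive on the whole unit circle. By compactness, this survives a small perturbation of $u$. We may therefore assume that the enlarged family is in general position.

Apply the construction to this family, with $N=n+1$ and depth $D\ge d+1$. Some half-plane contains $N-D\ge D+c$ consecutive points, so $s_0$ can be chosen with $\Delta<\pi$. The path then closes into a cycle of total angle $2\pi D$, with every step in $[0,\pi)$.

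Deleting $u$ removes two steps. What remains is a Hamiltonian path through the $\beta_i$ of total angle greater than $2\pi d$. ∎

**Theorem 4.** *Let the $\beta_i$ be nonzero and in general position, with depth $d\ge2$. Let $K$ be the largest $k$ for which Problem 1 has a solution with all tilts below $\gamma$. For all sufficiently small $\gamma>0$,*
$$d-2\le K\le d-1 .$$
*Moreover:*

- *$K=d-1$ if the half-planes containing exactly $d$ points have a common point;*
- *$K=d-2$ if $n=2d+1$.*

*If all attachment points have the same height, these statements hold for every $0<\gamma<\pi/2$.*

*Proof.* The lower bounds follow from Lemma 7 and Theorem 1(a).

For the upper bound, choose a unit vector $a$ and a set $S$ of $n-d$ indices with $a\cdot\beta_i>0$ for all $i\in S$. Suppose that these cables hold the load. Write their forces as $\lambda_i(x_i,1)$, with $\lambda_i>0$ and $\|x_i\|<\tan\gamma$. The horizontal force and moment equations are
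$$\sum_{i\in S}\lambda_ix_i=0,\qquad \sum_{i\in S}\lambda_i(\beta_i-h_ix_i)=0 .$$
Hence
$$\sum_{i\in S}\lambda_i\,a\cdot\big(\beta_i-(h_i-h_1)x_i\big)=0 .$$
Every term is positive once $|h_i-h_1|\tan\gamma<a\cdot\beta_i$ for all $i\in S$. This holds for small $\gamma$, and for every $\gamma$ when the heights are equal. The contradiction shows that $K\le d-1$.

Finally, $K=d-1$ requires $n\ge2d+2$ by Theorem 3(a). This settles the case $n=2d+1$. ∎

For comparison with hovering, recall Stiemke's lemma [15]: a matrix $M$ has a strictly positive null vector unless $\eta^\top M$ is nonnegative and nonzero for some $\eta$. After $d-1$ deletions, every half-plane still contains some $\beta_i$. Vertical cables are therefore $(d-1)$-tolerant. The upper bound $d-1$ in the proof above did not use motion. Thus, in the setting of Theorem 4, the non-stop requirement costs at most one tolerated failure.

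## V. Algorithm and Remarks

### A. Algorithm

The solution of Theorem 1 is computed as follows.

1. Find a path satisfying Assumption 1, for instance by Lemma 7.
2. Compute $\tau_i$ and $\rho_i$ as in Lemma 2, and the nominal directions (5).
3. For Problem 1, solve the $3\times3$ systems (7) and fly (9) with a sufficiently small amplitude $A$.
4. For Problem 2, replace (5) by (8) and let each carrier circle inside its cap.

The flight is computed once. The carriers never need to know which cables have failed.

### B. Remarks

**Remark 1 (Total tension).** The vertical force balance gives $\sum_{i\in S}T_i^S\le m_Lg/\cos\gamma$. In Theorem 1, the total tension can therefore be kept arbitrarily close to the weight, before and after failures.

**Remark 2 (Cable contact and orbit size).** The nominal directions satisfy
$$(b_i-b_l)\cdot(\bar y_i\times\bar y_l)=\varepsilon(\tau_i-\tau_l)\,e_3\cdot(b_i\times b_l).$$
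If no two $\beta_i$ are parallel, the cable lines are thus pairwise skew. They remain so when $A$, $\delta$ and the caps are small enough. The cables then never touch, whatever their lengths. Although the angular amplitudes may be small, longer cables give arbitrarily wide orbits.

**Remark 3 (Slack cables).** Suppose that the $\beta_i$ are pairwise linearly independent. Then Theorem 3(a) remains true even if surviving cables may have zero tension.

Under this weaker requirement, every closed half-space through the origin still contains at least $k+1$ columns of $V$. No two columns point in opposite directions. If two did, the argument of case $r=1$ would make both of their fifth entries zero, and this would force the two $\beta_i$ to be parallel. In particular, $r\ge2$.

If $r=2$, a small rotation of the boundary shows that every open half-plane contains at least $k+1$ columns. This is all that case $r=2$ used.

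If $r\ge3$, we use the Sylvester–Gallai theorem [16]: a finite non-collinear set in the real projective plane has a line containing exactly two of its points. Applied in a three-dimensional subspace spanned by columns, it gives a plane in which the columns occupy exactly two independent rays. Take a functional $\eta$ that vanishes on this plane and on no other column. Each of $\pm\eta$ can be perturbed to be negative on both rays, so each is positive on at least $k+1$ columns. Hence $n\ge2k+4$.

### C. Planar horizontal loads

The first case is the uniformly attached load considered in [3].

**Corollary 1.** *Let the attachment points form a horizontal regular $n$-gon centered on the gravity axis, and consider overhead flights. For odd $n\ge5$, the largest $k$ in Problem 1 is $(n-5)/2$. For every $n\ge6$, the largest $k$ in Problem 2 is $\lfloor n/2\rfloor-3$.*

*Proof.* The depth is $\lfloor(n-1)/2\rfloor$. Lemma 7(a), which does not require general position, and Theorem 1 give existence. Theorem 3 gives the matching upper bounds. ∎

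The second case attains $n=2k+4$ with an explicit amplitude.

**Example 1.** Let $n=2k+4$, $\tau_i=2i-n-1$ and $b_i=(-1)^i(1,-\tau_i,0)$. The attachment points alternate between two opposite edges of a rectangular plate. With $\omega=-e_2$, equations (7) give
$$y_i(z)=e_3+(\varepsilon\tau_i+z_2)\,b_i+z_1e_2 .$$
We check that (9) solves Problem 1 for every $\varepsilon>0$ and $0<A<2\varepsilon$.

The row space of $V(y(z))$ consists of the sequences
$$(-1)^i(c_0+c_1\tau_i+c_2G_i),\qquad G_i=\varepsilon\tau_i^2-(-1)^iz_1 .$$
The second differences of $G$ equal $8\varepsilon\pm4z_1>0$, so $G$ is strictly convex.

Deleting an index lowers the number of runs of equal parity by at most two. Every survivor set therefore contains four indices of alternating parity. If one of the sequences above is nonnegative on the survivors, then $c_0+c_1\tau_i+c_2G_i$ alternates weakly in sign at these four indices. A strictly convex, strictly concave or nonzero affine sequence cannot do so. Stiemke's lemma now shows that $V(y(z))$ is $k$-balanced.

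The rank is constantly $3$, so Lemma 1(ii) gives local smooth tensions. A partition of unity on the circle $\|z\|=A$ joins them into smooth periodic ones.

For instance, take $k=1$ and $z=0$, and let cable 1 fail. By (4), the six cables carry the fractions $(0,1,8,18,16,5)/48$ of the weight.

## VI. Conclusions and Future Work

Under the winding condition, one non-stop flight holds a rigid load exactly still for every pattern of at most $k$ cable losses. For overhead flights and non-collinear attachment points, the smallest possible team has $2k+4$ carriers when $k\ge1$. Without synchronization it has $2k+6$, for every $k\ge0$.

Theorem 4 leaves a gap of one for loads that meet neither of its two additional conditions. The constant $12$ in Theorem 2 is not claimed to be optimal. Outside Example 1, we have not estimated the admissible amplitude.

Like the existence theorem of [3], these results concern exact equilibria of an ideal model. They assume that the carriers keep tracking their paths when the tensions jump. Cable elasticity, actuator limits and dynamic stability remain to be studied.
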